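# A Criterion for Consistent Estimation from Stationary Strongly Mixing Time Series Applied to a Nonsymmetric Dependence Measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dependence measures are often computed from time series with estimators that were justified for independent samples. We ask which functionals of the marginal law can be estimated consistently when the series is only known to be stationary and strongly mixing, at an arbitrary unknown rate. We give an explicit condition on the functional. It is sufficient in every model, and necessary in every model whose densities satisfy a mild integrability assumption, such as finite information energy. In the latter models, a functional is estimable from all such series exactly when it is estimable from independent samples subject to a vanishing selection bias. One data-driven histogram serves all these functionals. It yields almost surely consistent estimators of the information energy of every density and of the mutual information of every joint law. For the unilateral dependence measure $o(X,Y)$, with joint density $f$ and finite conditional energy, it is consistent if $\int \operatorname{ess\,sup}_x f(x,y)\,dy<\infty$. If this integral is infinite, no estimator is consistent over all densities at most $(1+\varepsilon)f$ with finite conditional energy, although independent samples would suffice.

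**Keywords:** time series, strong mixing, consistent estimation, information energy, mutual information, nonsymmetric dependence measure.

## 1 Introduction

Learning from data presupposes that the sample resembles the population. For independent observations, the sample size tells us how far to trust an observed frequency. A time series gives no such scale. Part of the population may appear only during rare and long episodes. A record that misses these episodes omits that part, and a record that contains one may greatly exaggerate it.

This matters for information measures, which can be sensitive to very small masses. Onicescu's information energy [18], its conditional version, and the unilateral dependence measure are

$$IE(X)=\int f(x)^2dx,\qquad IE(X|Y)=E\int f(x|Y)^2dx,\qquad o(X,Y)=IE(X|Y)-IE(X). \tag{1}$$

Caţaron, Andonie and Chueh [6] proposed nearest neighbor estimators of these quantities and applied them to sensor readings and financial series. Their asymptotic analysis concerns $IE(X)$ and independent observations, as does the earlier analysis in [14]. It leaves open whether $o(X,Y)$ can be recovered from a time series by any method. Two lines of research bear on this question.

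**Approach I.** One may restrict the serial dependence and study a particular estimator. The information energy has been estimated for $m$-dependent sequences [11], for linear processes [20], and by orthogonal series under strong mixing [2]. Kernel, nearest neighbor and support vector methods are consistent under conditions on the mixing rate [10, 22]. Such results give sufficient conditions for one method at a time.

**Approach II.** One may ask whether any consistent procedure exists. For independent samples, Le Cam and Schwartz [12] gave a necessary and sufficient condition. Dembo and Peres [7] gave a topological criterion for testing, which is necessary under an integrability assumption on the densities. For ergodic processes, Nobel [17] gave sufficient conditions for testing, while Adams and Nobel [1] showed that even the marginal density cannot be estimated universally. We know of no earlier characterization for mixing sequences with an unrestricted rate.

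**Contributions.** We obtain such a characterization for stationary sequences (Theorem 7). For a model whose densities have finite energy, or satisfy the weaker assumption of Section 2.1, the following are equivalent for every functional of the marginal law:

- almost surely consistent estimation from all strongly mixing sequences;
- consistent estimation in probability from all absolutely regular sequences;
- consistent estimation from independent samples with a vanishing selection bias;
- an explicit separation inequality.

In these models, unknown serial dependence is therefore exactly as harmful as the selective loss of a vanishing fraction of the population. The exaggeration of rare episodes can be removed by a histogram that asymptotically overestimates no cell, in relative terms (Theorem 3).

It follows that the information energy and the mutual information are estimable from every stationary strongly mixing sequence (Theorem 9). The measure $o(X,Y)$ behaves differently. Among laws with finite conditional energy, we find the exact condition under which it is stable under a small loss of mass. Our estimator is consistent when this condition holds. When it fails, no estimator is consistent on a neighborhood of the law (Theorem 10).

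Section 2 fixes the notation. Section 3 constructs the histogram, and Section 4 proves the characterization. Section 5 applies it to information measures, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Background

### 2.1 Mixing sequences and models

Let $(Z_t)_{t\in\mathbb Z}$ be strictly stationary, with values in $\mathbb R^D$ and marginal law $\mu$. We take it to be the coordinate process, with shift $T$, and write $\mathcal F_a^b=\sigma(Z_a,\dots,Z_b)$. The sequence is *strongly mixing* if

$$\alpha(l)=\sup\{|P(F\cap G)-P(F)P(G)|:\ F\in\mathcal F_{-\infty}^0,\ G\in\mathcal F_l^\infty\}\to0 .$$

It is *absolutely regular* if the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge l}$ and the product of their laws tends to zero. Absolute regularity implies strong mixing, which implies ergodicity [5]. We also use the standard inequality

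$$|\mathrm{Cov}(U,V)|\le4\alpha(l), \tag{2}$$

valid when $|U|,|V|\le1$, $U$ is $\mathcal F_{-\infty}^0$-measurable and $V$ is $\mathcal F_l^\infty$-measurable.

A *model* is any set $\mathcal M$ of laws on $\mathbb R^D$. A *functional* is any map $\theta$ from $\mathcal M$ to a separable metric space $(\Theta,\rho)$. On $[0,\infty]$ we use $\rho(a,b)=|\arctan a-\arctan b|$. An *estimator* is a sequence of measurable functions $\hat\theta_n(Z_1,\dots,Z_n)$.

We call $\mathcal M$ *tame* if there are a locally finite measure $\lambda$ and a nondecreasing unbounded function $\Phi:[0,\infty)\to[0,\infty)$ such that every $\mu\in\mathcal M$ has a density $f=d\mu/d\lambda$ with

$$\int\Phi(f)\,d\mu<\infty .$$

No uniform bound is required. The choice $\Phi(u)=u$ covers all densities of finite information energy, and also all laws on $\mathbb Z^D$.

### 2.2 Trimmings and histograms

For $0<c\le1$, a law $\nu$ is a *$c$-trimming* of $\mu$ if $c\nu\le\mu$ (compare [3]). Suppose an observation $z$ from $\mu$ is recorded with probability $c\,(d\nu/d\mu)(z)$. Then a fraction $c$ is recorded, and the recorded observations have law $\nu$. Trimmings are thus the laws produced by selection bias.

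Partition the line into the half-open dyadic intervals of length $2^{-j}$ inside $[-j,j)$ and the two remaining half-lines. Let $\mathcal P_j$ be the product partition of $\mathbb R^D$. These finite partitions are nested and generate the Borel sets. A *histogram of level $j$* is a probability vector $g=(g(A))_{A\in\mathcal P_j}$.

Histograms $g_m$ of levels $j_m$ *converge to $\mu$ from below* if $j_m\to\infty$ and, for some $c_m\to1$,

$$c_m\,g_m(A)\le\mu(A)\qquad\text{for all }A\in\mathcal P_{j_m}. \tag{3}$$

For large $m$ we can then define the *lift*

$$\nu_m=\sum_{A:\,g_m(A)>0}g_m(A)\,\mu(\,\cdot\,|A).$$

It has histogram $g_m$ and is a $c_m$-trimming of $\mu$. In particular, $\nu_m\to\mu$ in total variation.

## 3 Asymptotic behavior of the lower histogram

The ordinary histogram need not satisfy (3), since one long episode can inflate a cell of tiny probability. We instead credit a cell only with the mass that it receives in nearly all short blocks. This is a one-sided relative of the median of means, which is studied under strong mixing in [15].

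For $n\ge2$, put $b=\lfloor n^{1/4}\rfloor$ and $n'=n-b+1$. The block frequencies are

$$F_s(A)=\frac1b\sum_{t=1}^b\mathbf 1\{Z_{s+t}\in A\},\qquad 0\le s<n'.$$

For $A\in\mathcal P_j$, let $q_j(A)$ be the $\lceil n'/j\rceil$-th smallest of them. Let $\hat\jmath$ be the largest $j\le\lceil\log_2n\rceil$ such that

$$\sum_{A\in\mathcal P_j}q_j(A)\ge1-\frac1j. \tag{4}$$

For $j=1$ the sum is at least one, so $\hat\jmath$ exists and the selected sum is positive. The *lower histogram* $\hat g_n$ is $q_{\hat\jmath}$ divided by its sum.

We must control a growing number of cells without a mixing rate. The first lemma confines the harmful dependence to one small event, which is the same for all cells.

**Lemma 1.** *Let $\kappa>0$ and $l\ge1$. There are events $E_t\in\mathcal F_{l-t}^{t}$, $t\ge l$, with $P(\bigcup_tE_t)\le4\alpha(l)/\kappa$, such that for all $F\in\mathcal F_{l-t}^0$ and $G\in\mathcal F_l^t$,*

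$$P(F\cap G\cap E_t^c)\le P(F)P(G)+\kappa\,[P(F)+P(G)].$$

**Proof:** See the Appendix. □

**Lemma 2.** *Let the sequence be stationary and strongly mixing, and fix $K\ge0$. For each $n$, let $\mathcal C_n\subset\mathcal F_1^{b}$, $b=\lfloor n^{1/4}\rfloor$, be a family of $O(n^K)$ events. Then*

$$\max_{C\in\mathcal C_n}\Big|\frac1n\sum_{s=0}^{n-1}\mathbf 1_C\circ T^s-P(C)\Big|\to0\quad\text{almost surely.}$$

**Proof:** See the Appendix. □

**Theorem 3** (*Convergence from Below*)**.** *For every stationary strongly mixing sequence, $\hat g_n$ converges to the marginal law $\mu$ from below, almost surely.*

**Proof:** Lemma 2 also applies to averages over $s<n'$, because $n'/n\to1$.

Fix $j$, a cell $A\in\mathcal P_j$ and $\eta>0$. By the ergodic theorem, $P(F_0(A)<\mu(A)-\eta)\to0$. By Lemma 2, the fraction of blocks with $F_s(A)<\mu(A)-\eta$ tends to zero almost surely. Hence $\liminf_n q_j(A)\ge\mu(A)$. Every fixed $j$ therefore satisfies (4) eventually, and $\hat\jmath\to\infty$.

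Next fix $\varepsilon\in(0,1/2)$. By Markov's inequality, the event

$$C_A=\{F_0(A)>\mu(A)/(1-2\varepsilon)\}$$

has probability at most $1-2\varepsilon$. Its probability is zero if $\mu(A)=0$. There are $O(n^{D+1})$ cells of level at most $\lceil\log_2n\rceil$. By Lemma 2, almost surely for all large $n$, each of these cells has at least $\varepsilon n'$ block frequencies not exceeding $\mu(A)/(1-2\varepsilon)$. Thus $q_j(A)\le\mu(A)/(1-2\varepsilon)$ whenever $j\ge1/\varepsilon$. By (4), eventually

$$(1-2\varepsilon)(1-1/\hat\jmath)\,\hat g_n(A)\le\mu(A)\qquad\text{for all }A\in\mathcal P_{\hat\jmath}.$$

Letting $\varepsilon\downarrow0$ along a sequence proves (3). □

If $\mu$ has a Lebesgue density, histograms converging from below, spread uniformly over the bounded cells, converge to it in $L^1$. By [1], no construction can therefore achieve the conclusion of Theorem 3 for all ergodic sequences.

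## 4 The estimable functionals

We say that $\theta$ is *separated* if for each $\eta>0$ there is a map $k:\mathcal M\to\{1,2,\dots\}$ with the following property. Whenever $\mu,\nu\in\mathcal M$ and $\rho(\theta(\mu),\theta(\nu))>\eta$,

$$\sum_{A\in\mathcal P_{\max(k(\mu),k(\nu))}}\min\Big\{\Big(1+\frac1{k(\mu)}\Big)\mu(A),\ \Big(1+\frac1{k(\nu)}\Big)\nu(A)\Big\}\le1. \tag{5}$$

Informally, each law chooses a tolerance and a resolution, and laws with distant values of $\theta$ cannot be trimmed to a common histogram. The use of a pointwise gauge $k$ is reminiscent of the description of Baire class one functions in [13].

The proof of necessity passes through an intermediate property.

**Property (L).** There is a countable family $\Xi$ of randomized estimators such that:

- (L1) for every $\xi\in\Xi$ and $\mu\in\mathcal M$, $\xi_n\to\theta(\mu)$ in probability under independent sampling from $\mu$;
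- (L2) for every $\mu\in\mathcal M$ and $\eta>0$, there are $\xi\in\Xi$, $c<1$ and $N$ such that $P(\rho(\xi_n,\theta(\mu))>\eta)\le1/4$ for all $n\ge N$, under independent sampling from any $c$-trimming of $\mu$.

The trimmings in (L2) need not belong to $\mathcal M$.

**Lemma 4.** *Suppose an estimator converges in probability to $\theta(\mu)$ for every stationary absolutely regular sequence with marginal $\mu\in\mathcal M$. Then (L) holds.*

**Proof:** See the Appendix. □

**Lemma 5.** *If $\mathcal M$ is tame and (L) holds, then $\theta$ is separated.*

**Proof:** See the Appendix. □

**Lemma 6.** *If $\theta$ is separated, there is a Borel map $\tau$ from histograms to $\Theta$ such that $\tau(g_m)\to\theta(\mu)$ whenever $g_m$ converges from below to some $\mu\in\mathcal M$.*

**Proof:** See the Appendix. □

We can now state the main result.

**Theorem 7** (*Characterization*)**.** *Consider the following statements about a functional $\theta$ on a model $\mathcal M$.*

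*(i) Some estimator converges almost surely to $\theta(\mu)$ for every stationary strongly mixing sequence with marginal $\mu\in\mathcal M$.*

*(ii) Some estimator converges in probability to $\theta(\mu)$ for every stationary absolutely regular sequence with marginal $\mu\in\mathcal M$.*

*(iii) Some estimator converges in probability to $\theta(\mu)$ when applied to $n$ independent observations from $\nu_n$, whenever $\mu\in\mathcal M$, $\nu_n$ is a $c_n$-trimming of $\mu$, and $c_n\to1$.*

*(iv) The functional $\theta$ is separated.*

*In every model, (iv) implies (i), (ii) and (iii), and the estimator in (i) can be taken to be a function of $\hat g_n$. In a tame model, all four statements are equivalent.*

**Proof:** Assume (iv), and take $\tau$ from Lemma 6. By Theorem 3, $\tau(\hat g_n)$ satisfies (i), and hence (ii).

For (iii), choose $j_n\to\infty$ with $|\mathcal P_{j_n}|\le n^{1/8}$ for large $n$. Let $\hat\nu_n$ be the empirical law, and normalize the vector

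$$\big((\hat\nu_n(A)-n^{-1/4})_+\big)_{A\in\mathcal P_{j_n}}$$

to obtain a histogram $g_n$. The entries sum to at least $1-n^{-1/8}$. By Hoeffding's inequality, every entry is at most $\nu_n(A)\le\mu(A)/c_n$, except with probability at most $n^{1/8}e^{-2\sqrt n}$. These probabilities are summable. If the samples are placed on one probability space, $g_n$ therefore converges to $\mu$ from below almost surely. Thus $\tau(g_n)$ satisfies (iii).

Now let $\mathcal M$ be tame. Lemmas 4 and 5 show that (ii) implies (iv).

If (iii) holds, let $\Xi$ consist of that one estimator. Taking $\nu_n=\mu$ gives (L1). If (L2) failed for some $\mu$ and $\eta$, there would be $n_1<n_2<\cdots$ and $(1-2^{-i})$-trimmings $\nu_{n_i}$ of $\mu$ with error probability above $1/4$. Setting $\nu_n=\mu$ for the other indices would contradict (iii). So (L) holds, and Lemma 5 gives (iv). □

Some restriction on the model is needed for the necessity of (iv). On the model of all point masses $\delta_x$ on the line, one observation reveals whether $x$ is rational. Yet for any gauge $k$, Baire's theorem gives a set of irrationals with a common gauge value that is dense in an interval. A rational in that interval and a suitable nearby irrational then violate (5).

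**Corollary 8.** *If $\mathcal M$ is tame and (ii) holds, then for every $\mu\in\mathcal M$,*

$$\lim_{c\uparrow1}\ \sup\{\rho(\theta(\nu),\theta(\mu)):\ \nu\in\mathcal M,\ c\nu\le\mu\}=0 .$$

**Proof:** Fix $\eta$ and its gauge $k$. If $c\nu\le\mu$ and $c(1+1/k(\mu))>1$, the sum in (5) is at least $\min\{c(1+1/k(\mu)),\,1+1/k(\nu)\}>1$. Hence $\rho(\theta(\nu),\theta(\mu))\le\eta$. □

Insensitivity to the deletion of a small mass is called resilience in robust statistics [21]. Corollary 8 shows that a pointwise form of it is forced by serial dependence, even when no observation is corrupted.

## 5 Applications

### 5.1 Information energy and mutual information

We call $\theta$ a *partition functional* if

$$\theta(\mu)=\sup_j\theta_j(\mu)\in[0,\infty],$$

where each $\theta_j$ is a continuous real function of the histogram of level $j$, and $\theta_j(\mu)\le\theta_{j+1}(\mu)$ for all $\mu$.

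Write $Z=(X,Y)$, so that the cells are products $A\times B$. Let $|A|$ denote Lebesgue measure. The energies in (1) are the partition functionals given by

$$\sum_A\frac{\mu_X(A)^2}{|A|}\qquad\text{and}\qquad\sum_{A,B}\frac{\mu(A\times B)^2}{|A|\,\mu_Y(B)}, \tag{6}$$

where terms with $|A|=\infty$ or $\mu_Y(B)=0$ are zero. Monotonicity follows from the Cauchy–Schwarz inequality. When the densities in (1) exist, Jensen's inequality, martingale convergence and Fatou's lemma identify the suprema with (1). The mutual information $MI(X,Y)$ is also a partition functional, being the increasing limit of the mutual informations of the quantized variables [19].

Every partition functional is estimable from independent samples, by a lower confidence bound in the spirit of [8]. With $j_n$ as in the proof of Theorem 7, minimize $\theta_{j_n}(g)$ over the histograms whose entries are within $n^{-1/4}$ of the empirical ones. Almost surely, the true histogram is eventually feasible. The minimum is then at most $\theta(\mu)$, and every feasible histogram is within $2n^{-1/8}$ of the true one in $\ell^1$. The lower limit of the minimum is therefore at least $\theta_i(\mu)$ for each $i$.

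For time series a further condition appears. We say that $\theta$ is *stable at $\mu$* if

$$\lim_{c\uparrow1}\ \sup_{c\nu\le\mu}\theta(\nu)=\theta(\mu).$$

**Theorem 9** (*Plug-in Consistency*)**.** *Let $\theta$ be a partition functional.*

*(a) If $\theta$ is stable at $\mu$, then $\theta_{\hat\jmath}(\hat g_n)\to\theta(\mu)$ almost surely, for every stationary strongly mixing sequence with marginal $\mu$.*

*(b) If $\theta$ is not stable at $\mu$ and $0<c<1$, no estimator is consistent in probability for all stationary absolutely regular sequences whose marginal is a $c$-trimming of $\mu$.*

*(c) The functionals $IE(X)$ and $MI(X,Y)$ are stable at every law, including those where they are infinite.*

**Proof:** (a) Let $\nu_n$ be the lift of $\hat g_n$. For fixed $i$ and large $n$,

$$\theta_i(\nu_n)\le\theta_{\hat\jmath}(\hat g_n)\le\theta(\nu_n).$$

By Theorem 3, the left side tends to $\theta_i(\mu)$. By stability, the upper limit of the right side is at most $\theta(\mu)$. Now let $i\to\infty$.

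(b) The $c$-trimmings of $\mu$ form a tame model, with $\lambda=\mu$. Apply Corollary 8.

(c) If $c\nu\le\mu$, then (6) gives $IE_\nu(X)\le c^{-2}IE_\mu(X)$. For the mutual information, write $\mu=c\nu+(1-c)\nu'$ and let $J$ indicate the mixture component. The chain rule gives

$$c\,MI_\nu(X,Y)\le MI(X,Y\,|\,J)\le MI_\mu(X,Y)+H(J),$$

and the entropy $H(J)$ tends to zero as $c\uparrow1$. □

### 5.2 The $o(X,Y)$ estimator

Let $\hat o_n$ be the second sum in (6) minus the first, both evaluated at $\hat g_n$. Suppose $X$ has conditional Lebesgue densities $f(x|y)$. The law of $Y$ is arbitrary. Put $M(y)=\operatorname{ess\,sup}_xf(x|y)$, and consider the condition

$$\int_{y\notin S}M(y)\,\mu_Y(dy)<\infty\quad\text{for some finite set }S. \tag{7}$$

If $(X,Y)$ has a joint Lebesgue density, (7) reads $\int\operatorname{ess\,sup}_xf(x,y)\,dy<\infty$.

**Theorem 10** (*Estimability of the Unilateral Measure*)**.** *Let $\mu$ have conditional densities $f(x|y)$, with $IE(X|Y)<\infty$.*

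*(a) If (7) holds, then $\hat o_n\to o(X,Y)$ almost surely, for every stationary strongly mixing sequence with marginal $\mu$.*

*(b) If (7) fails and $0<c_0<1$, no estimator of $o(X,Y)$ is consistent in probability for all stationary absolutely regular sequences whose marginal is a $c_0$-trimming of $\mu$ with finite conditional energy.*

**Proof:** A $c$-trimming has the form $c\,\nu(dx,dy)=h(x,y)\,dx\,\mu_Y(dy)$, with $0\le h(x,y)\le f(x|y)$. Put $m(y)=\int h(x,y)\,dx\in[0,1]$. Then $\int m\,d\mu_Y=c$, and

$$c\,IE_\nu(X|Y)=\int_{m>0}\frac{\int h(x,y)^2dx}{m(y)}\,\mu_Y(dy). \tag{8}$$

(a) Write $1-c=\varepsilon^2$ and $B=\{m<1-\varepsilon\}$. By Markov's inequality, $\mu_Y(B)\le\varepsilon$. The ratio in (8) never exceeds $M(y)$, so

$$c\,IE_\nu(X|Y)\le\frac{IE_\mu(X|Y)}{1-\varepsilon}+\int_BM\,d\mu_Y .$$

For small $\varepsilon$, the set $B$ contains no point of $S$ that has positive mass. By (7), the last integral then tends to zero with $\varepsilon$, uniformly in $\nu$. Thus the conditional energy is stable at $\mu$. Since $IE(X)\le IE(X|Y)<\infty$, parts (a) and (c) of Theorem 9 give the claim.

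(b) Fix $0<\varepsilon<1-c_0$. After removing the finitely many atoms of $\mu_Y$ with mass above $\varepsilon$, the remaining space splits into finitely many sets of measure at most $\varepsilon$. Since (7) fails, one of them, $B$, satisfies $\int_BM\,d\mu_Y=\infty$.

For $L>0$, put $u(y)=\frac12\min(M(y),L)$ and

$$h(x,y)=\begin{cases}f(x|y),&y\notin B,\\ u(y)\,\mathbf 1\{f(x|y)>u(y)\},&y\in B.\end{cases}$$

This defines a $c$-trimming $\nu$ with $c\ge1-\varepsilon$. For $y\in B$ we have $m(y)>0$, and the ratio in (8) equals $u(y)$. Hence $IE_\nu(X|Y)$ is finite and at least $\int_Bu\,d\mu_Y$, which tends to infinity with $L$. Meanwhile $IE_\nu(X)\le(1-\varepsilon)^{-2}IE_\mu(X)$.

So for every small $\varepsilon$, the measure $o$ is unbounded on the $(1-\varepsilon)$-trimmings of $\mu$ within the stated model. That model contains $\mu$ and is tame, with $\lambda=\mu$. Corollary 8 excludes a consistent estimator. □

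### 5.3 A joint distribution that is estimable in only one direction

Let $\varphi$ be the standard normal density, let $Y$ have density $\varphi$, and put $p=p(y)=e^{-y^2/2}$. Define

$$f(x|y)=(1-p)\,\varphi(x)+p\cdot p^{-2}\varphi(x/p^2).$$

Then $\|f(\cdot|y)\|_2\le2\|\varphi\|_2$, so $IE(X|Y)<\infty$. The joint density

$$f(x,y)=\varphi(0)\big[p(1-p)\varphi(x)+\varphi(x/p^2)\big]$$

is smooth and bounded, and

$$\sup_xf(x,y)\ge\varphi(0)^2,\qquad\sup_yf(x,y)\le2\varphi(0)\varphi(x).$$

The first bound shows that (7) fails. The second shows that (7) holds with $X$ and $Y$ exchanged, and that $IE(Y|X)<\infty$, for this law and for all its trimmings.

Consider the $c$-trimmings of this law with finite $IE(X|Y)$, for any $0<c<1$. On this model, independent samples recover both $o(X,Y)$ and $o(Y,X)$. From stationary strongly mixing series, $o(Y,X)$ can be estimated consistently and $o(X,Y)$ cannot.

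The applications in [6] compare the two directions. If the series is stationary and strongly mixing, the assumptions of Theorem 10(a) hold in both directions, and the two values differ, then our estimates almost surely order them correctly from some time on.

## 6 Conclusion

In tame models, we have characterized the functionals of the marginal law that can be estimated from every stationary strongly mixing series. They are the functionals that remain estimable under a vanishing selection bias, and assuming absolute regularity adds no others. The information energy and the mutual information qualify without restriction. For the unilateral measure with finite conditional energy, the dividing line is condition (7).

The results concern consistency and give no convergence rates. The map $\tau$ is obtained by an existence argument, although the estimators of Section 5 are explicit. We do not know whether statements (i) and (ii) of Theorem 7 remain equivalent in models that are not tame.

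## Appendix

### Proof of Lemma 1

Call a pair $F\in\mathcal F_{l-t}^0$, $G\in\mathcal F_l^t$ *$t$-violating* if

$$\mathrm{Cov}(\mathbf 1_F,\mathbf 1_G)>\kappa\,[P(F)+P(G)].$$

Such a pair is also $(t+1)$-violating, and both of its events have positive probability.

Start with the empty family. For $t=l,l+1,\dots$ in turn, use Zorn's lemma to enlarge the current family to a maximal family of $t$-violating pairs $(F_i,G_i)$ in which the $F_i$ are disjoint and the $G_i$ are disjoint. Each such family is countable. At stage $t$, put

$$E_t^-=\bigcup_iF_i,\qquad E_t^+=\bigcup_iG_i,\qquad E_t=E_t^-\cup E_t^+.$$

For $F$ and $G$ as in the lemma, maximality implies that $(F\setminus E_t^-,\,G\setminus E_t^+)$ is not $t$-violating. This gives the stated inequality.

Now take finitely many of the selected pairs, and independent random signs $\sigma_i$. By (2),

$$\kappa\sum_i[P(F_i)+P(G_i)]\le\sum_i\mathrm{Cov}(\mathbf 1_{F_i},\mathbf 1_{G_i})=E_\sigma\,\mathrm{Cov}\Big(\sum_i\sigma_i\mathbf 1_{F_i},\sum_i\sigma_i\mathbf 1_{G_i}\Big)\le4\alpha(l).$$

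Exhausting all selected pairs gives $P(\bigcup_tE_t)\le4\alpha(l)/\kappa$.

### Proof of Lemma 2

Write $\mathsf A_nU=\frac1n\sum_{s<n}U\circ T^s$. If $0\le U\le1$ and $u\ge0$, then

$$|\mathsf A_n(U\circ T^u)-\mathsf A_nU|\le u/n. \tag{9}$$

*Step 1: rare events.* Let $\mathcal D_n\subset\mathcal F_1^v$, $v=\lfloor2\sqrt n\rfloor$, be families of $O(n^K)$ events with $\max_{C\in\mathcal D_n}P(C)\to0$. We show that $\max_{C\in\mathcal D_n}\mathsf A_n\mathbf 1_C\to0$ almost surely. We use dyadic induction, as is customary for maximal correlation coefficients [9], with a discount on the exceptional events of Lemma 1.

Put $p=8K+22$ and $\kappa=\frac13(p+1)^{-p}$. Fix $l\ge1$ and $\eta\in(0,1)$. Take the events $E_t$ from Lemma 1, and let $E_*=\bigcup_tE_t$. Set

$$q=v+l,\qquad t_r=q2^r,\qquad R=\lfloor\tfrac14\log_2n\rfloor,$$

so that $t_R=o(n)$. By (9), we may shift each $C$ by $l$ and assume $C\in\mathcal F_l^q$.

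Define $S_0=W_0=\mathbf 1_C$ and

$$S_{r+1}=S_r+S_r\circ T^{t_r},$$

$$W_{r+1}=2^{-\mathbf 1_{E_{t_r}}\circ T^{t_r}}\,\big(W_r+W_r\circ T^{t_r}\big)\,\mathbf 1\{S_{r+1}>\eta2^{r+1}\}.$$

By induction, $S_r$ and $W_r$ are $\mathcal F_l^{t_r}$-measurable. For large $n$, Markov's inequality gives $P(W_r>0)\le P(C)/\eta\le\kappa$, for all $r$ and all $C\in\mathcal D_n$.

To bound the moments, put $t=t_r$, $U=W_r\circ T^{-t}$ and $V=W_r$. Lemma 1 gives, for every $x\ge0$,

$$P(U>x,\ V>x,\ E_t^c)\le3\kappa\,P(V>x).$$

Integrating against $px^{p-1}dx$ yields $E[\min(U,V)^p\mathbf 1_{E_t^c}]\le3\kappa\,EV^p$.

If $\min(U,V)\le\max(U,V)/p$, then $(U+V)^p\le e\max(U,V)^p$. Otherwise $U+V\le(p+1)\min(U,V)$. On $E_t$, the discounted sum is at most $\max(U,V)$. Hence

$$\big(2^{-\mathbf 1_{E_t}}(U+V)\big)^p\le e\,(U^p+V^p)+(p+1)^p\min(U,V)^p\,\mathbf 1_{E_t^c}.$$

It follows that $EW_{r+1}^p\le(2e+1)EW_r^p$, and so

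$$EW_R^p\le8^R. \tag{10}$$

The recursion defines a binary tree whose leaves carry the values $\mathbf 1_C\circ T^{iq}$, $0\le i<2^R$. Call a node *sparse* if the mean of its leaves is at most $\eta$. Let $d_i\le R$ be the number of discounts on the path from leaf $i$ to the root. Then $W_R$ is the sum of $2^{-d_i}\mathbf 1_C\circ T^{iq}$ over the leaves that lie below no sparse node.

We split $S_R$ into three parts:

- The maximal sparse nodes have disjoint sets of leaves, so these leaves contribute at most $\eta2^R$.
- At most $2\sum_id_i/R$ leaves have $d_i>R/2$.
- The remaining leaves contribute at most $2^{R/2}W_R$.

Therefore

$$2^{-R}S_R\le\eta+\frac{2}{R2^R}\sum_id_i+2^{-R/2}W_R .$$

Each $d_i$ is at most a sum of $R$ terms $\mathbf 1_{E_*}\circ T^u$, with deterministic $0\le u\le t_R$. Applying $\mathsf A_n$ and using (9), we obtain

$$\mathsf A_n\mathbf 1_C\le\frac{t_R}n+\eta+\frac2n\sum_{u=0}^{n+t_R}\mathbf 1_{E_*}\circ T^u+2^{-R/2}\mathsf A_nW_R. \tag{11}$$

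The third term does not depend on $C$, and it tends to $2P(E_*)$ by the ergodic theorem. By (10) and Jensen's inequality, the last term has $p$-th moment at most $2^{-R(p/2-3)}=O(n^{-K-2})$. These moments are summable over $C\in\mathcal D_n$ and over $n$. The last term thus tends to zero almost surely, uniformly in $C$. We conclude that

$$\limsup_n\max_{C\in\mathcal D_n}\mathsf A_n\mathbf 1_C\le\eta+8\alpha(l)/\kappa .$$

Since $\kappa$ does not depend on $l$, we may let $l\to\infty$ and $\eta\downarrow0$.

*Step 2: arbitrary events.* Fix $\eta>0$ and put $m=\lfloor\sqrt n\rfloor$. For $C\in\mathcal C_n$, let

$$C'=\{|\mathsf A_m\mathbf 1_C-P(C)|>\eta\}\in\mathcal F_1^v.$$

Separating the lags below $2b$ from the others gives $\mathrm{Var}(\mathsf A_m\mathbf 1_C)\le4b/m+\alpha(b)$. Hence $\max_CP(C')\to0$. By (9),

$$|\mathsf A_n\mathbf 1_C-P(C)|\le m/n+\eta+\mathsf A_n\mathbf 1_{C'} .$$

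Apply Step 1 to the events $C'$, and let $\eta\downarrow0$.

### Proof of Lemma 4

We turn independent samples into dependent ones with the same marginal law. We then use a diagonal argument modeled on the locking sequences of inductive inference [4].

*The sampler.* A *schedule* $s$ is a finite or infinite list of pairs $(w_i,\delta_i)$, where $w_i:\mathbb R^D\to[0,1]$ is measurable and $\delta_i\in[0,1]$. Take inputs $V_1,V_2,\dots$ and independent uniform variables $U_t,U_{t,i}$. Pair $i$ *marks* time $t$ if $U_{t,i}>w_i(V_t)$. Let $R_t$ be the product of the $\delta_i$ over the pairs that mark $t$, the empty product being one.

Given a speed $c\in(0,1]$, set $(Z_1,Q_1)=(V_1,R_1)$ and

$$(Z_t,Q_t)=\begin{cases}(V_t,R_t),&U_t<c\,Q_{t-1}R_t,\\(Z_{t-1},Q_{t-1}),&\text{otherwise.}\end{cases}$$

Let $P_{s,c,\nu}$ be the law of $(Z_t)$ when the inputs are independent with law $\nu$.

Suppose that all $\delta_i>0$ and that $\sum_i\int(1-w_i)\,d\nu<\infty$. Then $R_1>0$ almost surely, by the Borel–Cantelli lemma. Let $\pi$ be the law of $(V_1,R_1)$. The acceptance probability is symmetric in the current and proposed states, so the Markov chain $(Z_t,Q_t)$ is reversible and stationary with law $\pi$.

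From a state $(z,r)$, the chain jumps with probability $c\,r\,ER_1>0$, and it lands according to the fixed law $r'\pi(dz',dr')/ER_1$. It jumps infinitely often, its landing points are independent, and a jump can occur at any time. It is therefore Harris recurrent and aperiodic. The transition laws of an aperiodic Harris chain with an invariant probability converge to that probability in total variation [16, Theorem 13.3.3], and for a stationary chain this gives absolute regularity [5]. Thus $P_{s,c,\nu}$ is stationary and absolutely regular, with marginal $\nu$.

Call $s$ *simple* if it is finite, each $\delta_i$ is a positive rational, and each $w_i$ is rational-valued and constant on the cells of some $\mathcal P_j$. Let $\Xi$ consist of the given estimator $\hat\theta_n$ applied to the output of the sampler, for all simple $s$ and rational $c$. This family is countable and satisfies (L1).

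*The diagonal argument.* Suppose (L2) fails for $\mu$ and $\eta$. We construct simple schedules $s_i$ and integers $n_i$, starting from the empty schedule $s_0$ and $n_0=1$.

Given $s_{i-1}$ and $n_{i-1}$, put $\varepsilon_i=2^{-i}/(100\,n_{i-1})$ and $c=1-\varepsilon_i$. Since (L2) fails, there are $n_i>n_{i-1}$ and a $c$-trimming $\nu$ of $\mu$ such that

$$P_{s_{i-1},c,\nu}(B_i)>\tfrac14,\qquad B_i=\{\rho(\hat\theta_{n_i},\theta(\mu))>\eta\}.$$

Put $w=c\,d\nu/d\mu$. Append $(w,0)$ to $s_{i-1}$, and run the sampler at speed one with input law $\mu$. An input escapes the new mark with probability $c$, and it then has conditional law $\nu$. Inputs carrying the new mark are never accepted after time one. Given that the first input escapes the mark, the output therefore has law $P_{s_{i-1},c,\nu}$. So $B_i$ has probability at least $c/4\ge0.24$.

Replace $(w,0)$ by a simple pair $(w_i,\delta_i)$ with

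$$\delta_i\le\frac1{100\,n_i},\qquad\int|w-w_i|\,d\mu\le\min\Big(\varepsilon_i,\frac1{100\,n_i}\Big),$$

and call the resulting schedule $s_i$. Use the same inputs and uniform variables. The first $n_i$ outputs are unchanged unless, for some $t\le n_i$, a mark changes or $U_t<\delta_i$. Hence $P_{s_i,1,\mu}(B_i)\ge0.22$. Also $\int(1-w_i)\,d\mu\le2\varepsilon_i$.

Let $s_\infty$ be the infinite schedule obtained in this way. Since $\sum_i\varepsilon_i<\infty$, the process $P_{s_\infty,1,\mu}$ is stationary and absolutely regular, with marginal $\mu$. The pairs after the $i$-th mark one of the first $n_i$ times with probability at most $n_i\sum_{k>i}2\varepsilon_k\le0.01$. Therefore $P_{s_\infty,1,\mu}(B_i)\ge0.21$ for every $i$. This contradicts the consistency of $\hat\theta_n$.

### Proof of Lemma 5

Fix $\eta>0$ and a countable dense set $\Theta_0\subset\Theta$. For $\xi\in\Xi$ and $a\in\Theta_0$, put

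$$H_n^{\xi,a}(z_1,\dots,z_n)=P\big(\rho(\xi_n(z_1,\dots,z_n),a)>2\eta\big),$$

where the probability is over the randomization.

*Discretization.* Choose $C_n\ge1$ with $\Phi(C_n)\ge n^2$, and let $K_{n,r}=[-r,r)^{Dn}$ for integers $r\ge1$. Since $\lambda^{\otimes n}(K_{n,r})<\infty$, martingale convergence provides a $[0,1]$-valued function $G_{n,r}^{\xi,a}$, constant on the products of cells of some $\mathcal P_j$, such that

$$\int\big|G_{n,r}^{\xi,a}-H_n^{\xi,a}\mathbf 1_{K_{n,r}}\big|\,d\lambda^{\otimes n}\le\frac{(2C_n)^{-n}}n .$$

Let $\mu\in\mathcal M$ have density $f$, and let $\nu\le2\mu$ be a law. Where all $f(z_t)\le C_n$, the density of $\nu^{\otimes n}$ is at most $(2C_n)^n$. The complementary event has probability at most $2n\,\mu(f>C_n)$. By Markov's inequality,

$$\int\big|G_{n,r}^{\xi,a}-H_n^{\xi,a}\mathbf 1_{K_{n,r}}\big|\,d\nu^{\otimes n}\le\frac{1+2\int\Phi(f)\,d\mu}{n}. \tag{12}$$

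*A decision rule.* Enumerate the triples $(\xi,a,N)$. A histogram $g$ of level $j$ *accepts* a triple if

$$\int G_{n,r}^{\xi,a}\,dg^{\otimes n}\le\tfrac12$$

for all $n\ge N$ and $r\ge1$ such that $G_{n,r}^{\xi,a}$ is constant on the products of cells of $\mathcal P_j$. Let $\psi(g)$ be the point $a$ of the first accepted triple, or a fixed point if no triple is accepted.

Let $g_m$ converge from below to $\mu\in\mathcal M$, with lifts $\nu_m$. We claim that $\rho(\psi(g_m),\theta(\mu))\le3\eta$ eventually.

First, take $\xi,c,N$ from (L2), and $a\in\Theta_0$ within $\eta$ of $\theta(\mu)$. Enlarge $N$ so that the bound in (12) is at most $1/4$ for $n\ge N$. For large $m$, we have $c\nu_m\le\mu$ and $\nu_m\le2\mu$. Every integral in the acceptance rule then satisfies

$$\int G_{n,r}^{\xi,a}\,dg_m^{\otimes n}=\int G_{n,r}^{\xi,a}\,d\nu_m^{\otimes n}\le\int H_n^{\xi,a}\,d\nu_m^{\otimes n}+\tfrac14\le\tfrac12 .$$

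This triple is therefore accepted for all large $m$.

Second, consider any triple with $\rho(a,\theta(\mu))>3\eta$. By (L1), $\int H_n^{\xi,a}d\mu^{\otimes n}\to1$. By (12), there are $n\ge N$ and $r$ with $\int G_{n,r}^{\xi,a}d\mu^{\otimes n}>1/2$. Since $j_m\to\infty$ and $\nu_m\to\mu$ in total variation, this triple is rejected for all large $m$. Only finitely many triples precede the accepted one, so the claim follows.

*The gauge.* For every $\mu\in\mathcal M$ there is an integer $k(\mu)$ such that $\rho(\psi(g),\theta(\mu))\le3\eta$ whenever $g$ has level at least $k(\mu)$ and $g\le(1+1/k(\mu))\mu$ on its cells. Otherwise, choosing one counterexample for each integer would give a sequence converging from below that contradicts the claim.

Suppose the sum in (5) exceeds one. Dividing its terms by their sum gives a histogram that meets these conditions for both $\mu$ and $\nu$. Hence $\rho(\theta(\mu),\theta(\nu))\le6\eta$. Since $\eta$ was arbitrary, $\theta$ is separated.

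### Proof of Lemma 6

Fix $i\ge1$, and let $k$ be a gauge for $\eta=2^{-i}$. Let $U(\mu)$ be the set of histograms $g$ of level at least $k(\mu)$ such that

$$g(A)<(1+1/k(\mu))\,\mu(A)\quad\text{whenever }g(A)>0 .$$

If $g\in U(\mu)\cap U(\nu)$, the sum in (5), taken at the level of $g$, exceeds one. Merging cells cannot decrease this sum. So (5) fails, and $\rho(\theta(\mu),\theta(\nu))\le2^{-i}$.

Enumerate a countable dense set $\Theta_0\subset\Theta$. For $a\in\Theta_0$, let $O_a$ be the union of the sets $U(\mu)$ with $\rho(\theta(\mu),a)<2^{-i}$. Among the histograms with a given level and support, $O_a$ is relatively open. It is therefore a Borel set. Let $\tau_i(g)$ be the first $a$ with $g\in O_a$, or a fixed point if there is none. Then $\tau_i$ is Borel, and

$$\rho(\tau_i(g),\theta(\mu))\le2\cdot2^{-i}\qquad\text{for }g\in U(\mu). \tag{13}$$

For $g$ of level $j$, let $I(g)$ be the largest $I\le j$ such that

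$$\rho(\tau_i(g),\tau_{i+1}(g))\le3\cdot2^{-i}\qquad\text{for all }1\le i<I,$$

and put $\tau(g)=\tau_{I(g)}(g)$. This map is Borel.

Let $g_m$ converge from below to $\mu\in\mathcal M$. For each fixed $i$, the sequence eventually lies in the corresponding set $U(\mu)$. By (13), $I(g_m)\to\infty$. For each fixed $i$ and all large $m$, we then have

$$\rho(\tau(g_m),\theta(\mu))\le\sum_{h\ge i}3\cdot2^{-h}+2\cdot2^{-i}=8\cdot2^{-i}.$$

Hence $\tau(g_m)\to\theta(\mu)$.
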